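\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\title{On Comparing Fields in Random Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare random linear network coding over two finite fields, which may have
different characteristics. The network is acyclic and delay-free, and each edge
either codes at random or forwards. First we show that the expected rank at a
sink over $\F_Q$ is at least that over $\F_q$ whenever $Q\ge 2^q-1$. In
particular, no field gives a smaller expected rank than $\F_2$. Second, a sink
that decodes with probability $P>0$ over $\F_q$ fails with probability at most
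$(P^{-q}-1)/(Q-1)$ over $\F_Q$ whenever $Q\ge4^q$. Neither statement depends on
the rate or on the size of the network. Finally, for fully random coding with
one source, we obtain an estimate that is also independent of the number of
sinks, provided that every edge meets an intermediate node of bounded degree.
\end{abstract}

\section{Introduction}\label{secintro}

A multicast network can reach its max-flow bound if its nodes combine the data
they receive \cite{acly}, and linear combinations over a finite field suffice
\cite{lyc}. Ho et al.\ \cite{ho} showed that over a large field the coefficients
may be drawn at random. Geil, Matsumoto and Thomsen \cite{gmt} sharpened their
estimate of the success probability by means of the footprint bound, and
evaluated the result over $\F_2,\F_4,\ldots,\F_{64}$ for two networks.

These estimates increase with the field size. They are only lower bounds,
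however, and they do not tell us whether the true performance improves. This
suggests the following question. \emph{What does the performance of random
coding over one field imply about its performance over a larger field, if
nothing else is known about the network?} There is no homomorphism between
fields of different characteristic along which a code could be carried.
Moreover, a multicast network can be solvable over one field and unsolvable
over a larger one \cite{syll}.

We treat acyclic delay-free networks with any number of sources, in which each
edge either carries a random combination or forwards one of its inputs. This
covers fully random coding as well as the examples of \cite{gmt}. Let $R_t(q)$
be the expected rank received by the sink $t$ over $\F_q$, and let $P_t(q)$ be
the probability that $t$ can decode. We prove that
\begin{align*}
 R_t(Q)&\ge R_t(q) &&\text{if } Q\ge 2^q-1,\\
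 1-P_t(Q)&\le \frac{P_t(q)^{-q}-1}{Q-1}
   &&\text{if } Q\ge 4^q \text{ and } P_t(q)>0 .
\end{align*}
For $q=2$ the first inequality covers every larger field, and we prove the
second for all $Q\ge4$. Under the assumptions mentioned in the abstract,
Theorem~\ref{themany} gives an inequality of the second kind for all sinks
simultaneously. We know of no earlier comparison of this type for general
topologies.

The method is to place between the two fields a quantity that depends only on
the graph. One of the two inequalities needed is the usual first moment
estimate. The new ingredient is its converse, Theorem~\ref{theconverse}. We do
not settle the comparison of ranks for $q<Q<2^q-1$, and we do not know whether
the degree assumption in Theorem~\ref{themany} can be dropped.

\section{Preliminary}\label{secpre}

We use the model of \cite{ho,gmt}. Thus $G=(V,E)$ is a directed acyclic graph,
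possibly with parallel edges, $T$ is the set of sinks, and the sources together
generate $h$ symbols. It is convenient to treat symbols and edges alike. Put
\[
 \Omega=\{\sigma_1,\ldots,\sigma_h\}\cup E ,
\]
and order $\Omega$ with the symbols $\sigma_i$ first and the edges after them in
a topological order. Every $j\in\Omega$ carries a linear form $Y(j)$ on
$\F_q^h$, and $Y(\sigma_i)$ is the $i$-th coordinate.

Each edge $e$ has a prescribed set $I(e)$ of inputs, chosen among the edges
entering its tail and the symbols generated there. It is of one of two kinds.
\begin{itemize}
\item A \emph{coding edge} carries $Y(e)=\sum_{i\in I(e)}f_{i,e}Y(i)$. All the
coefficients $f_{i,e}$ are independent and uniform in $\F_q$.
\item A \emph{forwarding edge} has a single input $i$ and carries $Y(e)=Y(i)$.
\end{itemize}
The word \emph{network} refers to all these data, which make sense over every
field. A network is \emph{fully random} if every edge is a coding edge and uses
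all inputs available at its tail.

For $J\subseteq\Omega$ define the deficiency
\[
 D(J)=h-\dim\operatorname{span}\{Y(j)\mid j\in J\} .
\]
Let $J_t$ be the set of edges entering the sink $t$. This sink can decode
exactly when $D(J_t)=0$. With the field indicated by a subscript, we have
\[
 R_t(q)=h-\Ex_q D(J_t),\qquad P_t(q)=\Pr\nolimits_q[D(J_t)=0] .
\]
The success probability $P(q)$ is the probability that all sinks can decode.

Our inductions remove the last element of $J$. If this is an edge $e$, we write
\[
 J_0=J\setminus\{e\},\qquad J_1=J_0\cup I(e) .
\]
All elements of $J_0$ and $J_1$ precede $e$.

\begin{lemma}\label{lemstep}
If $e$ is a forwarding edge then $D(J)=D(J_1)$. If $e$ is a coding edge,
condition on the coefficients of all earlier edges and put
$d=D(J_0)-D(J_1)\ge0$. Then $D(J)=D(J_0)$ with probability $q^{-d}$, and
otherwise $D(J)=D(J_0)-1$.
\end{lemma}

\begin{proof}
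The first claim is clear. Modulo the span of the forms carried by $J_0$, the
forms carried by $I(e)$ span a space of dimension $d$. For a coding edge the
class of $Y(e)$ is uniform in this space.
\end{proof}

We also recall some facts about power means. For a positive random variable $X$
on a finite probability space put
\[
 M_\gamma(X)=(\Ex X^{-\gamma})^{-1/\gamma}\quad(\gamma>0),\qquad
 M_0(X)=\exp(\Ex\ln X) .
\]
The mean $M_\gamma$ is monotone and homogeneous. Like an expectation, it can be
taken first conditionally and then over the conditioning variables. It
satisfies the reverse Minkowski inequality \cite[Ch.~II]{hlp}
\begin{equation}\label{eqmink}
 M_\gamma(X+X')\ge M_\gamma(X)+M_\gamma(X') .
\end{equation}
The function
\[
 \phi_\gamma(z)=\int_1^z v^{-\gamma-1}\,dv
\]
is increasing and concave, with $\phi_\gamma(1)=0$ and $\phi_\gamma'(1)=1$, and
we have $\phi_\gamma(M_\gamma(X))=\Ex\,\phi_\gamma(X)$.

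\section{Estimation of the Rank by Deleting Edges}\label{secdelete}

Let $\lambda>1$ be a real number. Delete each coding edge independently with
probability $1/\lambda$. We say that $\sigma_i$ \emph{reaches} $J$ if there is a
sequence $\sigma_i=j_0,j_1,\ldots,j_k$ with $k\ge0$, $j_k\in J$ and
$j_{l-1}\in I(j_l)$ for $1\le l\le k$, which contains no deleted edge. Let
$N(J)$ be the number of symbols that do not reach $J$, and define
\[
 Z_\lambda(J)=\Ex\,\lambda^{N(J)} .
\]
No field is involved in this definition.

If $J$ contains no edge then $Z_\lambda(J)=\lambda^{h-|J|}=\lambda^{D(J)}$.
Otherwise let $e$ be the last element of $J$. If $e$ is a forwarding edge then
$Z_\lambda(J)=Z_\lambda(J_1)$. If $e$ is a coding edge, conditioning on whether
it is deleted gives
\begin{equation}\label{eqrec}
 Z_\lambda(J)=\frac1\lambda Z_\lambda(J_0)
   +\Big(1-\frac1\lambda\Big)Z_\lambda(J_1) .
\end{equation}
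We will match this with the following identity, in which $d$ is as in
Lemma~\ref{lemstep}:
\begin{equation}\label{eqid}
 \lambda^{D(J_0)-1}\big(1+(\lambda-1)\lambda^{-d}\big)
 =\frac1\lambda\lambda^{D(J_0)}+\Big(1-\frac1\lambda\Big)\lambda^{D(J_1)} .
\end{equation}

The next proposition counts the messages that $J$ cannot distinguish from zero.
It is an exact linear form of the standard random coding argument, which goes
back to \cite{acly}.

\begin{proposition}\label{profirst}
For every prime power $Q$ and every $J\subseteq\Omega$ we have
$\Ex_Q\,Q^{D(J)}=Z_Q(J)$.
\end{proposition}

\begin{proof}
We use induction on the last element $e$ of $J$. Only the case of a coding edge
needs an argument. By Lemma~\ref{lemstep}, the expectation of $Q^{D(J)}$ given
the earlier coefficients is the left side of \eqref{eqid} with $\lambda=Q$. Now
take expectations and use \eqref{eqrec}.
\end{proof}

We next bound $Z_\lambda(J)$ from above in terms of coding over a field much
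smaller than $\lambda$. Call a pair $(\lambda,\gamma)$ with $\lambda>1$ and
$\gamma\ge0$ \emph{admissible for $q$} if
\begin{equation}\label{eqadm}
 \phi_\gamma(\lambda)\ge q\,\phi_\gamma(2-1/\lambda)
 \qquad\text{and}\qquad
 \lambda\,\phi_\gamma(2)\ge q .
\end{equation}
As $\phi_\gamma(2)<1$, this implies $\lambda>q$.

\begin{theorem}\label{theconverse}
Let $(\lambda,\gamma)$ be admissible for $q$. For coding over $\F_q$, in every
network and for every $J\subseteq\Omega$,
\[
 M_\gamma\big(\lambda^{D(J)}\big)\ge Z_\lambda(J) .
\]
\end{theorem}

The proof combines an inequality for a two-valued variable with \eqref{eqmink}.
This scheme is borrowed from the theory of reverse hypercontractivity
\cite{borell,mos}.

\begin{proof}
Write $\phi=\phi_\gamma$ and $x=1-1/\lambda$. We first show that
\begin{equation}\label{eqtwo}
 q^{-d}\phi(\lambda)\ge\phi\big(1+(\lambda-1)\lambda^{-d}\big)
 \qquad\text{for } d=0,1,2,\ldots
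\end{equation}
For $d=0$ this is an equality, and for $d=1$ it is the first condition in
\eqref{eqadm}. Let $d\ge2$. Concavity gives $\phi(1+x)\ge x\phi(2)$, and also
$\phi(1+y)\le y$ for $y\ge0$. Using both conditions in \eqref{eqadm} we get
\[
 q^{-d}\phi(\lambda)\ge q^{1-d}\phi(1+x)\ge q^{1-d}x\phi(2)
 \ge\frac{xq^{2-d}}{\lambda}\ge x\lambda^{1-d}
 \ge\phi(1+x\lambda^{1-d}) ,
\]
which is \eqref{eqtwo}.

We now use induction on the last element $e$ of $J$. Again only the case of a
coding edge needs an argument. Condition on the coefficients of the earlier
edges. By Lemma~\ref{lemstep},
\[
 \lambda^{D(J)}=\lambda^{D(J_0)-1}W ,
\]
where $W=\lambda$ with probability $q^{-d}$ and $W=1$ otherwise. Since
$\Ex\,\phi(W)=q^{-d}\phi(\lambda)$, inequality \eqref{eqtwo} says that
$M_\gamma(W)\ge1+(\lambda-1)\lambda^{-d}$. Hence the conditional value of
$M_\gamma(\lambda^{D(J)})$ is at least the quantity in \eqref{eqid}. Taking the
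mean $M_\gamma$ over the earlier coefficients and applying \eqref{eqmink} gives
\begin{align*}
 M_\gamma\big(\lambda^{D(J)}\big)
 &\ge M_\gamma\Big(\frac1\lambda\lambda^{D(J_0)}
      +\Big(1-\frac1\lambda\Big)\lambda^{D(J_1)}\Big)\\
 &\ge\frac1\lambda M_\gamma\big(\lambda^{D(J_0)}\big)
      +\Big(1-\frac1\lambda\Big)M_\gamma\big(\lambda^{D(J_1)}\big) .
\end{align*}
The induction hypothesis and \eqref{eqrec} finish the proof.
\end{proof}

\begin{lemma}\label{lemadm}
The pair $(\lambda,\gamma)$ is admissible for $q$ in each of the following
cases.
\begin{itemize}
\item[(a)] $\gamma=0$ and $\lambda\ge2^q-1$.
\item[(b)] $\gamma=1/q$ and $\lambda\ge4^q$.
\item[(c)] $q=2$, $\gamma=1/2$ and $\lambda\ge4$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with the second condition in \eqref{eqadm}. In case (a) it holds
because $2^q-1\ge3q/2$ and $\ln2>2/3$. In the other cases it holds because
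$\lambda\ge2q$ and $\phi_\gamma(2)\ge\phi_1(2)=1/2$. It remains to check the
first condition.

(a) For $\lambda\ge1$ we have $(1-\frac1{2\lambda})^2\le\frac{\lambda}{\lambda+1}$.
Since $q\ge2$,
\[
 (2-1/\lambda)^q\le2^q\frac{\lambda}{\lambda+1}\le\lambda .
\]

(b) Here $\phi_\gamma(\lambda)=q(1-\lambda^{-1/q})\ge3q/4$, whereas
$\phi_\gamma(2-1/\lambda)\le\ln2<3/4$.

(c) With $s=\lambda^{-1/2}\le1/2$ the condition reads $(1+s)^2(2-s^2)\le4$. The
left side increases on $[0,1/2]$ and equals $63/16$ at $s=1/2$.
\end{proof}

\section{Comparison of Two Fields}\label{seccompare}

In this section $q$ and $Q$ are prime powers and $t$ is any sink of any network
as in Section~\ref{secpre}.

\begin{theorem}\label{therank}
If $Q\ge2^q-1$ then
\[
 R_t(q)\le h-\log_Q Z_Q(J_t)\le R_t(Q) .
\]
In particular $R_t(Q)\ge R_t(2)$ for every prime power $Q$.
\end{theorem}

\begin{proof}
Theorem~\ref{theconverse} with $\lambda=Q$ and $\gamma=0$ gives
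$\Ex_qD(J_t)\ge\log_QZ_Q(J_t)$. Proposition~\ref{profirst} and Jensen's
inequality give $\Ex_QD(J_t)\le\log_QZ_Q(J_t)$.
\end{proof}

\begin{theorem}\label{thesuccess}
Assume that $Q\ge4^q$, or that $q=2$ and $Q\ge4$. If $P_t(q)>0$ then
\begin{equation}\label{eqsuccess}
 1-P_t(Q)\le\frac{P_t(q)^{-q}-1}{Q-1} .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{theconverse}, every admissible pair with $\gamma>0$ satisfies
\begin{equation}\label{equpper}
 P_t(q)\le\Ex_q\,\lambda^{-\gamma D(J_t)}\le Z_\lambda(J_t)^{-\gamma} .
\end{equation}
By Lemma~\ref{lemadm} we may take $\lambda=Q$ and $\gamma=1/q$, which gives
$Z_Q(J_t)\le P_t(q)^{-q}$. On the other hand $Q^{D(J_t)}$ is always at least
$1$, and is at least $Q$ when $t$ fails. Proposition~\ref{profirst} therefore
gives $Z_Q(J_t)\ge1+(Q-1)(1-P_t(Q))$.
\end{proof}

\begin{corollary}
If $Q\ge4^q$ and $P_t(q)\ge1/3$ then $P_t(Q)\ge P_t(q)$. If $Q\ge4$ and
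$P_t(2)\ge4/5$ then $P_t(Q)\ge P_t(2)$.
\end{corollary}

\begin{proof}
By \eqref{eqsuccess} it is enough that $y^{-q}-1\le(Q-1)(1-y)$ at $y=P_t(q)$.
The left side is convex and equality holds at $y=1$, so we need only check the
smallest allowed value of $y$. This amounts to $3^q-1\le\frac23(4^q-1)$ in the
first case and to $9/16\le3/5$ in the second.
\end{proof}

\section{The Bounds by Ho et al.\ and Others}\label{secho}

For a solvable network and $Q>|T|$, Ho et al.\ \cite{ho} proved
$P(Q)\ge(1-|T|/Q)^\eta$, where $\eta$ is the number of coding edges. The
footprint bound of \cite{gmt} refines this using the exponents of a leading
monomial. Balli, Yan and Zhang \cite{byz} and Guang and Fu \cite{gf} gave bounds
in terms of intermediate nodes, flows and spare capacity. All of these involve
the size of the network or of a flow in it.

By contrast, let $q$ and $Q$ be as in Theorem~\ref{thesuccess}, and assume that
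every $P_t(q)$ is positive. Summing \eqref{eqsuccess} gives
\begin{equation}\label{equnion}
 1-P(Q)\le\frac1{Q-1}\sum_{t\in T}\big(P_t(q)^{-q}-1\big) .
\end{equation}
For instance, a sink that decodes at least half of the time over $\F_2$ fails
with probability at most $3/255$ over $\F_{256}$, however large $h$ and $\eta$
may be. Note that \eqref{equnion} does not require the multicast problem to be
solvable over $\F_q$.

Random deletion of edges was already used in \cite{ho}. It is shown there that,
in an acyclic network, the success probability is at least the probability that
the connections remain feasible when each edge is deleted with probability
$|T|/Q$. That result and Proposition~\ref{profirst} deduce good coding
performance from reliability. To compare two fields one also has to deduce
reliability from good coding performance, and this is what
Theorem~\ref{theconverse} does.

\section{Examples}

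\begin{example}
Fix any set of positions in an $m\times h$ matrix. Fill these positions with
independent uniform elements of $\F_q$ and the others with zeros. This is a
network with $m$ parallel coding edges. By Theorem~\ref{therank} the expected
rank is smallest over $\F_2$, whatever the set of positions. Placing such
networks in series gives the same conclusion for products of independent
matrices of this kind.

For the full $2\times2$ matrix we have $Z_3(J_t)=17/9$, and the three terms of
Theorem~\ref{therank} for $q=2$ and $Q=3$ are
\[
 \frac{21}{16}\approx1.31,\qquad
 2-\log_3\frac{17}{9}\approx1.42,\qquad
 \frac{128}{81}\approx1.58 .
\]
\end{example}

\begin{example}
Let $h=1$ and let the network be a single coding edge. Then
$Z_\lambda(J_t)=2-1/\lambda$, and the conclusion of Theorem~\ref{theconverse} is
exactly the first condition in \eqref{eqadm}. That condition is therefore
necessary. For $\gamma=0$ and $\lambda\ge q$ it forces
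\[
 \lambda\ge2^q\Big(1-\frac1{2\lambda}\Big)^q\ge2^{q-1} .
\]
So the exponential threshold in Theorem~\ref{theconverse} cannot be avoided.
This does not show that it is needed for the inequality $R_t(Q)\ge R_t(q)$.
\end{example}

\begin{example}
The model of \cite{ho,gmt} allows arbitrary coefficients to be fixed, and in
that generality Theorem~\ref{therank} is false. Send one symbol both along a
forwarding edge and along a path of $n$ coding edges. Let the sink receive only
the sum of the two results, formed with both coefficients fixed to $1$. The sink
fails when the product of the $n$ random coefficients is $-1$, so
\[
 R_t(q)=P_t(q)=1-\frac{(1-1/q)^n}{q-1} .
\]
For any $Q>q$ we get $R_t(Q)<R_t(q)$ once $n$ is large. For $q=2$ and $Q=4$ it
suffices to take $n=3$.
\end{example}

\section{The Topological Meaning of $Z_\lambda$}\label{sectop}

In this section the network is fully random and has a single source $s$. Then
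either all symbols reach $J_t$ or none does. Hence
\begin{equation}\label{eqrel}
 Z_\lambda(J_t)=1+(\lambda^h-1)\,u_t(1/\lambda) ,
\end{equation}
where $u_t(p)$ is the probability that $t$ is separated from $s$ when each edge
is deleted with probability $p$. Thus \eqref{equpper} is an upper bound on the
success probability in terms of cuts.

\begin{corollary}\label{corcuts}
Suppose that the maximum flow from $s$ to $t$ equals $h$, and that exactly $c$
sets of $h$ edges separate $t$ from $s$. Then for every prime power $q$,
\[
 P_t(q)\le(1-1/q)^{\log_2(c+1)} .
\]
\end{corollary}

\begin{proof}
Let $0<\gamma<\log_2\frac q{q-1}$. Then $1>q(1-2^{-\gamma})$, so
$(\lambda,\gamma)$ is admissible for all large $\lambda$. Since
$u_t(p)=cp^h+O(p^{h+1})$, the quantity \eqref{eqrel} tends to $c+1$ as
$\lambda\to\infty$. Now \eqref{equpper} gives $P_t(q)\le(c+1)^{-\gamma}$, and we
let $\gamma$ tend to $\log_2\frac q{q-1}$.
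\end{proof}

A single minimum cut gives only $P_t(q)\le1-1/q$; compare the lower bound on the
failure probability in \cite{gf}. Corollary~\ref{corcuts} is sharp up to a
factor of $4$ for every $h$ and $q$. Indeed, for $h$ disjoint paths of two edges
each we have $c=2^h$ and
$P_t(q)=(1-1/q)^h\prod_{i=1}^h(1-q^{-i})>\frac14(1-1/q)^h$.

When many sinks share the same cuts, the sum in \eqref{equnion} counts the same
failures many times. Under a degree assumption the sum can be avoided.

\begin{theorem}\label{themany}
Consider a fully random network with a single source. Call a node \emph{small}
if it is neither the source nor a sink and its indegree and outdegree are at
most $\Delta$. Assume that every edge has a small end node. Put
$\kappa=2\Delta q^{\Delta^2}$. If $P(q)>0$ and $Q\ge4^\kappa$ then
\[
 1-P(Q)\le\frac{P(q)^{-\kappa}-1}{Q-1} .
\]
\end{theorem}

\begin{proof}
See the appendix.
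\end{proof}

For such networks, the field size that guarantees a given success probability
is thus bounded in terms of $q$, $P(q)$ and $\Delta$ alone.

\appendix

\section{Proof of Theorem~\ref{themany}}

We need a lemma that compares two ways of choosing a random set. It is a variant
of Talagrand's one-sided inequalities for two product measures
\cite[Sec.~2.3]{talagrand}.

\begin{lemma}\label{lemblocks}
Let the finite set $E$ be partitioned into blocks of size at most $m$. Let $g$
be an integer-valued function on the subsets of $E$ that increases by $0$ or $1$
when an element is added. Let $\beta$ be a random union of blocks, where the
blocks are taken independently, each with probability at least $\varepsilon>0$.
Let $\omega$ contain each element independently with probability $1/Q$. If
$\kappa=m/\varepsilon$ and $Q\ge4^\kappa$ then
\[
 M_{1/\kappa}\big(Q^{g(\beta)}\big)\ge\Ex\,Q^{g(\omega)} .
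\]
\end{lemma}

\begin{proof}
Suppose first that there is one block. We may assume $g(\emptyset)=0$. If
$g(E)=0$ then $g$ is constant and the claim is trivial. Otherwise $g(E)\ge1$,
and since $Q^{-1/\kappa}\le1/4$,
\[
 \Ex\,Q^{-g(\beta)/\kappa}\le1-\tfrac34\varepsilon\le2^{-\varepsilon} .
\]
So the left side of the claim is at least $2^{\varepsilon\kappa}=2^m$. The right
side is at most $\Ex\,Q^{|\omega|}\le(2-1/Q)^m$.

In general we use induction on the number of blocks. Let $\beta_1,\omega_1$ be
the parts of $\beta,\omega$ in the first block, and let $\beta',\omega'$ be the
remaining parts. Then
\begin{align*}
 M_{1/\kappa}\big(Q^{g(\beta_1\cup\beta')}\big)
 &\ge M_{1/\kappa}\big(\Ex_{\omega_1}Q^{g(\omega_1\cup\beta')}\big)\\
 &\ge\Ex_{\omega_1}M_{1/\kappa}\big(Q^{g(\omega_1\cup\beta')}\big)
 \ge\Ex\,Q^{g(\omega_1\cup\omega')} ,
\end{align*}
where the second and third means are taken over $\beta'$. The three steps use
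the case of one block, inequality \eqref{eqmink}, and the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{themany}]
Let $\omega\subseteq E$ be as in the lemma, and let $u$ be the probability that
deleting $\omega$ separates some sink from $s$.

Consider first coding over $\F_Q$. Fix a nonzero message and expose the edges in
order. An edge with a nonzero input carries zero with conditional probability
$1/Q$, and an edge whose inputs are all zero carries zero. So the edges carrying
a nonzero value are distributed as the edges reachable from $s$ in $G-\omega$.
The probability that some sink receives only zeros is therefore $u$. If a sink
cannot decode, it receives only zeros for at least $Q-1$ nonzero messages. Hence
\begin{equation}\label{eqQside}
 (Q-1)(1-P(Q))\le(Q^h-1)u .
\end{equation}

Consider next coding over $\F_q$. For $A\subseteq E$ let $\rho_t(A)$ be the
maximum flow from $s$ to $t$ in $G-A$, and put
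\[
 g(A)=\max_{t\in T}\max\{0,\,h-\rho_t(A)\} .
\]
This function increases by $0$ or $1$ when an edge is added to $A$. It is
nonnegative and equals $h$ when some sink is separated from $s$, so
\[
 \Ex\,Q^{g(\omega)}\ge1+(Q^h-1)u .
\]

Assign each edge to one of its small end nodes. The edges assigned to a node
form a block of size at most $m=2\Delta$. Call a small node \emph{silent} if all
coefficients of its outgoing edges are zero. These events are independent, and
each has probability at least $\varepsilon=q^{-\Delta^2}$. Let $\beta$ be the
union of the blocks of the silent nodes.

Silent nodes send only zeros, so removing them does not change the rank at any
sink. Removing them also removes every edge of $\beta$. By the cut bound, the
rank at $t$ is therefore at most $\rho_t(\beta)$. Thus success implies
$g(\beta)=0$, and Lemma~\ref{lemblocks} gives
\[
 P(q)\le\Ex\,Q^{-g(\beta)/\kappa}\le\big(1+(Q^h-1)u\big)^{-1/\kappa} .
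\]
Together with \eqref{eqQside} this proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R.~Li and R.~W.~Yeung, Network
information flow, \emph{IEEE Trans.\ Inform.\ Theory} 46 (2000), 1204--1216.

\bibitem{byz} H.~Balli, X.~Yan and Z.~Zhang, On randomized linear network codes
and their error correction capabilities, \emph{IEEE Trans.\ Inform.\ Theory} 55
(2009), 3148--3160.

\bibitem{borell} C.~Borell, Positivity improving operators and
hypercontractivity, \emph{Math.\ Z.} 180 (1982), 225--234.

\bibitem{gmt} O.~Geil, R.~Matsumoto and C.~Thomsen, On field size and success
probability in network coding, arXiv:0806.4510 (2008).

\bibitem{gf} X.~Guang and F.-W.~Fu, The failure probability at sink node of
random linear network coding, arXiv:1010.1899 (2010).

\bibitem{hlp} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya, \emph{Inequalities},
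2nd ed., Cambridge University Press, 1952.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R.~Karger, M.~Effros, J.~Shi and
B.~Leong, A random linear network coding approach to multicast, \emph{IEEE
Trans.\ Inform.\ Theory} 52 (2006), 4413--4430.

\bibitem{lyc} S.-Y.~R.~Li, R.~W.~Yeung and N.~Cai, Linear network coding,
\emph{IEEE Trans.\ Inform.\ Theory} 49 (2003), 371--381.

\bibitem{mos} E.~Mossel, K.~Oleszkiewicz and A.~Sen, On reverse
hypercontractivity, \emph{Geom.\ Funct.\ Anal.} 23 (2013), 1062--1097.

\bibitem{syll} Q.~T.~Sun, X.~Yin, Z.~Li and K.~Long, Multicast network coding
and field sizes, arXiv:1401.3075 (2014).

\bibitem{talagrand} M.~Talagrand, Concentration of measure and isoperimetric
inequalities in product spaces, \emph{Publ.\ Math.\ IH\'ES} 81 (1995), 73--205.

\end{thebibliography}

\end{document}
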